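# Every Bounded Dataset Can Be Repeated More: Sharp Multi-Epoch Scaling in Linear Regression without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective reuse rate $E(K,N)$ is the factor by which a dataset of size $N$ must be enlarged for one pass of SGD to match $K$ epochs. Yan et al. (2025) found its leading term in strongly convex linear regression for $K\ll\log N$ and for $\log N\ll K\lesssim N^{0.1}$. They left general problems without strong convexity open. We prove one scaling law, with sharp constant, for noisy linear regression with bounded inputs in a Hilbert space. Under a mild condition on the spectral tail, which always holds in finite dimension, the law is uniform over all $K\ge1$. (1) In finite dimension it gives the whole curve $K\mapsto E(K,N)$, including the transition at $K\asymp\log N$. (2) Under power laws it gives the whole curve as well, now saturating at a power of $N$. (3) With no spectral condition, $E(K,N)\to K$ for each fixed $K$, and $\sup_K E(K,N)=o(N)$. The tail condition cannot be dropped from the uniform law: we construct a fixed problem on which $\lceil\log^2N\rceil$ epochs are worth more than $N^2/\log N$ fresh samples, for infinitely many $N$.

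## 1 Introduction

When data are scarce, models are trained on the same examples several times. Muennighoff et al. (2023) observed that a few repetitions are almost as useful as new data, and modelled the value of repetition as a function of the number of epochs alone. Yan et al. (2025) showed that the dataset size matters too. They studied SGD with random reshuffling and an optimally tuned constant learning rate, in linear regression with a $d$-dimensional covariance $H$, and proved

$$
E(K,N)=(1+o(1))\cdot\begin{cases}K,&K=o(\log N),\\[2pt] \dfrac{\operatorname{tr}H}{4\lambda_d d}\log N,&K=\omega(\log N).\end{cases}\tag{1}
$$

This result assumes strong convexity, a target with no zero coordinate, and $K=O(N^{0.1})$. It does not cover $K\asymp\log N$, where saturation takes place. Beyond strong convexity, their analysis treats a noiseless model with one-hot inputs, in which all updates commute.

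This paper asks: *what is the value of $K$ epochs for a general data distribution and an arbitrary $K$?*

**Our Contributions.**

1. In Section 4 we determine the optimal excess risk up to a factor $1+o(1)$, uniformly in $K$ (Theorem 4.1). None of the three assumptions above is needed. In infinite dimension we use a condition on the spectral tail, and only for an intermediate range of $K$.
2. We deduce that larger datasets can be repeated more in every bounded noisy problem (Theorem 4.2). We also compute the full reuse curve in finite dimension (Theorem 4.3, which contains (1)) and under power laws (Theorem 4.4).
3. In Section 5 we show that the law can fail in that intermediate range if the tail condition is removed. Repeated data can then beat fresh data by a factor $N^{1-o(1)}$, the largest possible exponent.
4. Technically, we prove a dimension-free risk approximation that uses only second moments (Lemma 4.1), and two lower bounds that remain valid for large learning rates (Lemmas 4.2 and 4.3).

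## 2 Related Work

**Multi-Epoch SGD in Linear Regression.** Lin and Rosasco (2017), Pillaud-Vivien et al. (2018) and Zou et al. (2022) bound the risk of multi-pass SGD. Lin et al. (2025) and Chen et al. (2026) obtain power-law scaling laws up to constant factors, which do not determine the leading term of $E(K,N)$. Sharper descriptions are known in other limits. De Sa et al. (2026) compute constants for several data orders on noiseless isotropic Gaussian data. Yang et al. (2026) develop a mean-field theory for fixed-order SGD with Gaussian random features.

**When Repetition Beats Fresh Data.** Dandi et al. (2024) and Liu et al. (2026) show that repetition can speed up feature learning in neural networks. Our example is linear and has a different mechanism, based on benign overfitting (Bartlett et al., 2020).

**Comparison with Yan et al. (2025).** The definition of $E(K,N)$ is theirs. So is the plan of approximating the risk and then excluding other learning rates, and our function $V_{K,N}$ is a simplified form of their variance expression. They justify that expression by operator-norm concentration, whose error grows with $K$ and which relies on the short training horizon provided by strong convexity. We use a different argument, and we need new lower bounds to exclude large learning rates.

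**Sources of the Techniques.** The sample-deletion argument follows the method of Efron and Stein (1981); see Mourtada and Rosasco (2022) for leave-one-out analysis of ridge regression with bounded inputs. Permutation-averaged epoch dynamics are studied by Lok et al. (2024). Lemma 4.2 rests on a linear version of the Cramér–Rao bound for biased estimators. Inequality (7) is the energy inequality of Hassibi et al. (1996), and the covariance estimate in Appendix B.4 follows Jain et al. (2017). We prove all of these in the forms we use.

## 3 Preliminaries

**Notations.** We write $\|u\|_H^2=\langle u,Hu\rangle$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The problem is fixed as $N\to\infty$. Constants $c,C$ may depend on the problem, but never on $K$, $N$ or $\eta$.

**Linear Regression Problem.** The input $x$ lies in a separable real Hilbert space, possibly $\mathbb R^d$, and is bounded. After rescaling, $\|x\|\le1$. The label is $y=\langle w^*,x\rangle+\xi$, where $\xi$ is independent of $x$, with mean $0$ and variance $\sigma^2\in(0,\infty)$.

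Let $H=\mathbb E[xx^\top]$. Its kernel plays no role and is discarded. Thus $H$ has an orthonormal eigenbasis $(e_i)$ with $\lambda_1\ge\lambda_2\ge\dots>0$, and $\operatorname{tr}H\le1$. We assume $0<\|w^*\|<\infty$ and put $w_i^*=\langle w^*,e_i\rangle$. The excess risk of $w$ is $\frac12\|w-w^*\|_H^2$.

**Multi-Epoch SGD Training Algorithm.** Draw $N$ i.i.d. samples $(x_l,y_l)$ and let $T=KN$. The order $j_0,\dots,j_{T-1}$ is a concatenation of $K$ independent uniform permutations. Starting at $w_0=0$,

$$w_{t+1}=w_t-\eta\,(\langle w_t,x_{j_t}\rangle-y_{j_t})\,x_{j_t}.$$

Let $\bar{\mathcal R}(K,N;\eta)$ be the expected excess risk of $w_T$, and let $\bar{\mathcal R}^*(K,N)=\min_{0\le\eta\le1}\bar{\mathcal R}(K,N;\eta)$. We call $\tau=\eta KN$ the *training time*.

**Definition 3.1 (Effective Reuse Rate; Yan et al., 2025).**
$$E(K,N)=\tfrac1N\min\{N'\ge0:\bar{\mathcal R}^*(1,N')\le\bar{\mathcal R}^*(K,N)\}.$$

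**Spectral Quantities.** Define the bias curve and two effective dimensions by

$$\mathcal B(\tau)=\frac12\sum_i\lambda_i(w_i^*)^2e^{-2\tau\lambda_i},\qquad d_p(\tau)=\sum_i(1-e^{-\tau\lambda_i})^p\quad(p=1,2).$$

Dominated convergence gives, as $\tau\to\infty$,

$$\tau\mathcal B(\tau)\to0,\qquad d_2(\tau)\le d_1(\tau)=o(\tau).\tag{2}$$

## 4 Multi-Epoch Scaling in General Linear Regression

### 4.1 Main Results

The scaling law is expressed through

$$V_{K,N}(\tau)=\frac{\sigma^2\tau\operatorname{tr}H}{4KN}+\frac{\sigma^2}{2N}\sum_i(1-e^{-\tau\lambda_i})^2\Big(1-\tanh\frac{\tau\lambda_i}{2K}\Big),$$

$$M_\rho(K,N)=\min_{\tau\ge0}\{\mathcal B(\tau)+\rho\,V_{K,N}(\tau)\}.$$

The first term of $V_{K,N}$ is the SGD noise that fresh data would also produce. The second is the cost of seeing the same label noise more than once.

**Assumption 4.1 (Regular Tail).** There is $A<\infty$ such that $d_1(\tau)\le A\,d_2(\tau)$ for all $\tau\ge1$.

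This holds in finite dimension. It also holds if $\lambda_i\asymp i^{-a}$ with $a>1$, where $d_1\asymp d_2\asymp\tau^{1/a}$, and if $\lambda_i\asymp e^{-ci}$, where $d_1\asymp d_2\asymp\log(1+\tau)$. It is in force only where we say so.

**Theorem 4.1 (Multi-Epoch Data Scaling Law).** For each $\delta\in(0,1)$ there is $N_0$ such that the following hold for all $N\ge N_0$ and all $K\ge1$.

(a) $\bar{\mathcal R}^*(K,N)\le M_{1+\delta}(K,N)$.

(b) $\bar{\mathcal R}^*(K,N)\ge M_{1-\delta}(K,N)$, provided at least one of these conditions holds:

- (i) Assumption 4.1;
- (ii) $K\le c_0N/d_1(N)$, where $c_0=\lambda_1^2/8192$;
- (iii) $K\ge N$.

In particular, under Assumption 4.1,
$$\sup_{K\ge1}\Big|\frac{\bar{\mathcal R}^*(K,N)}{M_1(K,N)}-1\Big|\longrightarrow0 .$$

The error $\delta$ multiplies only the variance. This lets us convert risk into sample size even when $\mathcal B$ is irregular. Put

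$$\mathcal P(n)=\min_{\tau\ge0}\Big\{\mathcal B(\tau)+\frac{\sigma^2\tau\operatorname{tr}H}{4n}\Big\}.$$

For large real $n$ the minimizer is positive, so $\mathcal P$ is continuous and strictly decreasing there, with limit $0$. Let $\mathcal P^{-1}$ be its inverse on that range.

**Theorem 4.2 (Effective Reuse Rate).** For every problem of Section 3, uniformly in $K$,

$$E(K,N)=(1+o(1))\,\mathcal P^{-1}\big(\bar{\mathcal R}^*(K,N)\big)/N.\tag{3}$$

Moreover:

(a) There is $K_0(N)\to\infty$ such that $E(K,N)=(1+o(1))K$ uniformly for $K\le K_0(N)$.

(b) $\sup_KE(K,N)=o(N)$.

(c) $E(K,N)\le(1+o(1))K$ under any of the conditions (i)–(iii).

**Larger Datasets Can Always Be Repeated More.** Part (a) requires nothing of the spectrum or of the alignment of $w^*$. The point of saturation does depend on them, as the next two theorems show.

**Theorem 4.3 (Finite Dimension, All Epoch Numbers).** Let $H$ have rank $d<\infty$. Put $\lambda_*=\min\{\lambda_i:w_i^*\ne0\}$ and $z_i=\frac{\lambda_i\log N}{4\lambda_*K}$. Uniformly in $K\ge1$,

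$$\bar{\mathcal R}^*(K,N)=(1+o(1))\,\frac{\sigma^2}{2N}\sum_{i=1}^d(1+z_i-\tanh z_i),$$

$$E(K,N)=(1+o(1))\left[\frac1K+\frac{4\lambda_*}{\operatorname{tr}(H)\log N}\sum_{i=1}^d(1-\tanh z_i)\right]^{-1}.$$

When $\lambda_*=\lambda_d$, the limits $z_i\to\infty$ and $z_i\to0$ give the two cases of (1). For isotropic data those two asymptotes cross at $K=\frac14\log N$. There, $E(K,N)/K\to1/(2-\tanh1)\approx0.81$.

**Theorem 4.4 (Power-Law Spectrum, All Epoch Numbers).** Suppose $\lambda_i\sim c_\lambda i^{-a}$ and $\lambda_i(w_i^*)^2\sim c_wi^{-b}$, with $a>1$ and $b>a+1$. Put $\chi=(b-1)/a$ and

$$B_0=\frac{c_w\Gamma(\chi)}{2a(2c_\lambda)^{\chi}},\qquad D_0=c_\lambda^{1/a}(2-2^{1/a})\,\Gamma(1-1/a),$$

$$\tau_N=\Big(\frac{2B_0N}{\sigma^2D_0}\Big)^{a/b},\qquad K_N=\frac{\operatorname{tr}H}{2D_0}\,\tau_N^{1-1/a},\qquad \Upsilon(k)=\min_{u>0}\Big\{u^{-\chi}+u^{1/a}+\frac uk\Big\}.$$

Uniformly in $K\ge1$,

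$$\bar{\mathcal R}^*(K,N)=(1+o(1))\,B_0\tau_N^{-\chi}\,\Upsilon(K/K_N),$$

$$E(K,N)=(1+o(1))\,\frac{K_N}{\chi}\Big(\frac{1+\chi}{\Upsilon(K/K_N)}\Big)^{1+1/\chi}.$$

Thus $E(K,N)\sim K$ for $K\ll K_N\asymp N^{(a-1)/b}$, and $E(K,N)$ saturates at an explicit multiple of $K_N$. The condition $b>a+1$ is just $\|w^*\|<\infty$. The input distribution enters only through $H$.

### 4.2 Proof Sketch

Full proofs are in Appendix B. Put

$$v(\tau)=\frac{\tau}{KN}+\frac{1+d_2(\tau)}N .$$

Since $0\le\tanh z\le\min(1,z)$ for $z\ge0$,

$$\max\Big\{\frac{\sigma^2\tau\operatorname{tr}H}{4KN},\frac{\sigma^2d_2(\tau)}{2N}\Big\}\le V_{K,N}(\tau)\le\frac{\sigma^2\tau\operatorname{tr}H}{4KN}+\frac{\sigma^2d_2(\tau)}{2N}.\tag{4}$$

Hence $V_{K,N}\asymp v$ for $\tau\ge1$.

**Step 1: Decomposition into Responses.** We write the error as the response to the initialization plus one response to each label noise. We then bound how much a response changes when one sample is deleted.

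**Step 2: Risk Approximation by Sample Deletion.** These bounds control the error made by replacing $xx^\top$ with $H$ in the dynamics.

**Lemma 4.1 (Risk Approximation).** Consider any sequence of triples $(K,N,\eta)$ with $N\to\infty$. If $\tau\to\infty$ and $\tau v(\tau)\to0$, then
$$\bar{\mathcal R}(K,N;\eta)=\mathcal B(\tau)+(1+o(1))V_{K,N}(\tau).$$
If $\tau$ stays bounded, then $\liminf\bar{\mathcal R}(K,N;\eta)>0$.

Because $\mathcal B(\tau)=o(1/\tau)$, this range extends past the time at which the variance overtakes the bias. This fact replaces strong convexity.

**Step 3: Excluding Larger Learning Rates.** Outside that range, we bound the two parts of (4) from below separately.

**Lemma 4.2 (Statistical Floor).** For all $K,N$, all $\eta\le1$ and all $0<s\le\min(\tau,N/6)$,
$$\bar{\mathcal R}(K,N;\eta)\ge\big(1-\sqrt{6s/N}\big)^2\,\frac{\sigma^2d_2(s)}{2N}.$$

**Lemma 4.3 (SGD Noise Floor).** If $K\le c_0N/d_1(N)$ and $8/(\lambda_1N)\le\eta\le1$, then $\bar{\mathcal R}(K,N;\eta)\ge\sigma^2\lambda_1\eta/128$.

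**Step 4: Optimizing the Learning Rate.** For the values of $K$ that Lemma 4.3 does not cover, Assumption 4.1 makes the SGD noise negligible at the relevant training times. Lemma 4.2 alone then suffices.

## 5 A Case Where Repeated Data Beat Fresh Data

One might expect $E(K,N)\le(1+o(1))K$ in every linear problem. This is false.

**Theorem 5.1.** There is a fixed problem as in Section 3, with $\sigma=1$, such that for infinitely many $N$,
$$E(\lceil\log^2N\rceil,N)>\frac N{\log N}.$$

The inequality in Theorem 4.1(b) implies $E(K,N)\le(1+o(1))K$, so it cannot hold unconditionally. The example also shows that Theorem 4.2(b) is tight up to a logarithmic factor.

**Interpretation.** Each input carries a nearly unique identifier that has almost no effect on test predictions. With a large learning rate, repeated passes store the label noise in the identifiers. The residuals then vanish, and the SGD noise vanishes with them. One-pass SGD cannot do this. It must use a small learning rate, so it learns weak features slowly. The proof is in Appendix C.

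## 6 Conclusion

We determined the value of data reuse, with sharp constant and for all numbers of epochs, in bounded noisy linear regression with a regular spectral tail. We also showed that irregular tails can change the answer by a factor of nearly $N$. Three questions remain. (i) Learning rate decay is not covered. (ii) Noiseless labels and targets of infinite norm, as in the Zipf model of Yan et al. (2025), are outside our setting. (iii) Without Assumption 4.1, the range $c_0N/d_1(N)<K<N$ needs a law that accounts for memorization.

## Appendix A: Additional Notations

Put
$$Q=I-\eta H,\qquad q_i=1-\eta\lambda_i,\qquad Z_t=x_{j_t}x_{j_t}^\top-H,\qquad\varepsilon=\eta K.$$
Note that $\mathbb EZ_t^2\preceq H$. We often use $\frac12\min(1,s)\le1-e^{-s}\le\min(1,s)$.

Let $\Phi_n$ be the product of the first $n$ factors $I-\eta x_{j_t}x_{j_t}^\top$, with later factors on the left. The response to the $l$-th label noise is defined by
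$$m_l(0)=0,\qquad m_l(t+1)=(I-\eta x_{j_t}x_{j_t}^\top)m_l(t)+\eta x_l\mathbf 1\{j_t=l\}.$$

Finally, let $\kappa_r=\eta\|HQ^r\|_{\rm HS}$ and $L=\sum_{0\le r<T}\kappa_r$. The sequence $\kappa_r$ is nonincreasing, and $\kappa_0\le\eta$.

## Appendix B: Proof of Main Results

### B.1 Step I: Decomposition and Sample Deletion

We have $w_n-w^*=-\Phi_nw^*+\sum_l\xi_lm_l(n)$. Therefore

$$\bar{\mathcal R}(K,N;\eta)=\frac12\mathbb E\|\Phi_Tw^*\|_H^2+\frac{\sigma^2}2\sum_l\mathbb E\|m_l(T)\|_H^2.\tag{5}$$

For $p=\langle x,\theta\rangle$ and any real $\xi$, expanding the square and using $\eta\|x\|^2\le1$ gives

$$\|\theta+\eta(\xi-p)x\|^2\le\|\theta\|^2+\eta\xi^2-\eta p^2.\tag{6}$$

Apply (6) repeatedly to $\sum_l\xi_lm_l(t)$ with independent random signs $\xi_l$, and average over the signs. For all inputs and permutations,

$$\sum_l\|m_l(n)\|^2\le\eta n.\tag{7}$$

Both $\Phi_tw^*$ and $m_l(t)$ are instances of the recursion

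$$\theta_{t+1}=(I-\eta x_{j_t}x_{j_t}^\top)\theta_t+f_t,\qquad p_t:=\langle x_{j_t},\theta_t\rangle .$$

If $u_0=\theta_0$ and $u_{t+1}=Qu_t+f_t$, then

$$\theta_n-u_n=-\sum_{t<n}\eta Q^{n-1-t}Z_t\theta_t.\tag{8}$$

Let $\theta^l$ follow the recursion for $\theta$, with the same $\theta_0$ and $f_t$, but with each factor $I-\eta x_lx_l^\top$ replaced by $I$. Put $\Delta^l=\theta-\theta^l$ and $\nu_l=\eta\sum_{t:j_t=l}|p_t|$.

**Lemma B.1.** For all inputs and permutations,

$$\|\Delta_n^l\|\le\eta\!\!\sum_{t<n:\,j_t=l}\!\!|p_t|\le\nu_l,\qquad\sum_{t:j_t\ne l}\eta\langle x_{j_t},\Delta^l_t\rangle^2\le\nu_l^2,\qquad\nu_l^2\le\varepsilon\sum_{t:j_t=l}\eta p_t^2 .$$

*Proof.* If $j_t=l$, then $\Delta^l_{t+1}=\Delta^l_t-\eta p_tx_l$. Otherwise $\Delta^l_{t+1}=(I-\eta x_{j_t}x_{j_t}^\top)\Delta^l_t$. Consider
$$\Big(\|\Delta_n^l\|^2+\sum_{t<n:\,j_t\neq l}\eta\langle x_{j_t},\Delta_t^l\rangle^2\Big)^{1/2}.$$
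It starts at $0$ and grows by at most $\eta|p_t|$ at a step of the first kind. By (6) with $\xi=0$, it does not grow at a step of the second kind. This proves the first two claims. The third is Cauchy–Schwarz. ∎

For the next lemma, fix a set $J$ of sample indices. Condition on the permutations and on the inputs outside $J$, and suppose that $\theta_0$ and the $f_t$ are then deterministic. For $n\le T$ and $\mathcal I\subset\{t<n:j_t\in J\}$, define

$$F_{\mathcal I}=\sum_{t\in\mathcal I}\eta H^{1/2}Q^{n-1-t}Z_t\theta_t,\qquad\gamma_{\mathcal I}=\max_l\sum_{t\in\mathcal I:\,j_t=l}\kappa_{n-1-t},$$

$$S_{\mathcal I}=\sum_{t\in\mathcal I}\eta\,\mathbb Ep_t^2,\qquad S=\sum_{t<T:\,j_t\in J}\eta\,\mathbb Ep_t^2 .$$

**Lemma B.2.** Under this conditioning,

$$\mathbb E\|F_{\mathcal I}\|^2\le2\gamma_{\mathcal I}(S_{\mathcal I}+\varepsilon S)+8\gamma_{\mathcal I}L\varepsilon S,\qquad\|\mathbb EF_{\mathcal I}\|^2\le4\gamma_{\mathcal I}L\varepsilon S,\tag{9}$$

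$$S_{\mathcal I}\le2\sum_{t\in\mathcal I}\eta\,\mathbb E\|\theta_t\|_H^2+8\varepsilon^2S.\tag{10}$$

*Proof.* Sums over $l,l'$ run over $J$. Let $\mathbb E_l$ integrate over $x_l$ alone. Put $G_t=H^{1/2}Q^{n-1-t}$, $\mathcal I_l=\{t\in\mathcal I:j_t=l\}$ and $\gamma_l=\sum_{t\in\mathcal I_l}\kappa_{n-1-t}$. Then $\sum_l\gamma_l^2\le\gamma_{\mathcal I}L$, and Lemma B.1 gives $\sum_l\mathbb E\nu_l^2\le\varepsilon S$.

With $P_l=\sum_{t\in\mathcal I_l}\eta p_tG_tx_l$, write $F_{\mathcal I}=F'+F''$, where

$$F'=\sum_l(1-\mathbb E_l)P_l,\qquad F''=\sum_l\sum_{t\in\mathcal I_l}\eta G_t\big(\mathbb E_l[p_tx_l]-H\theta_t\big).$$

*The term $F''$.* Since $\theta^l$ does not depend on $x_l$, the last bracket equals $\mathbb E_l[\langle x_l,\Delta_t^l\rangle x_l]-H\Delta_t^l$. For a unit vector $z$ we have $\mathbb E\langle G_tz,x_l\rangle^2\le\|HQ^{n-1-t}\|^2$. Also $\|G_tH\|\le\|HQ^{n-1-t}\|$. Cauchy–Schwarz and $\|\Delta_t^l\|\le\nu_l$ now give

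$$\|F''\|\le\sum_l\gamma_l\big((\mathbb E_l\nu_l^2)^{1/2}+\nu_l\big),\qquad\text{so}\qquad\mathbb E\|F''\|^2\le4\gamma_{\mathcal I}L\varepsilon S.$$

*The term $F'$.* The operators $1-\mathbb E_l$ are commuting orthogonal projections in $L^2$. For $l\ne l'$, therefore,
$$\mathbb E\langle(1-\mathbb E_l)P_l,(1-\mathbb E_{l'})P_{l'}\rangle=\mathbb E\langle(1-\mathbb E_{l'})P_l,(1-\mathbb E_l)P_{l'}\rangle.$$
It follows that
$$\mathbb E\|F'\|^2\le\sum_l\mathbb E\|P_l\|^2+\sum_{l\ne l'}\mathbb E\|(1-\mathbb E_{l'})P_l\|^2 .$$

Since $\eta\|G_t\|^2\le\kappa_{n-1-t}$, we have $\|P_l\|^2\le\gamma_{\mathcal I}\sum_{t\in\mathcal I_l}\eta p_t^2$. So the first sum is at most $\gamma_{\mathcal I}S_{\mathcal I}$.

Replacing $\theta$ by $\theta^{l'}$ in $P_l$ gives a vector that does not depend on $x_{l'}$. Subtracting that vector shows
$$\mathbb E\|(1-\mathbb E_{l'})P_l\|^2\le\gamma_{\mathcal I}\sum_{t\in\mathcal I_l}\eta\,\mathbb E\langle x_l,\Delta_t^{l'}\rangle^2.$$
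By Lemma B.1, the second sum is at most $\gamma_{\mathcal I}\sum_{l'}\mathbb E\nu_{l'}^2\le\gamma_{\mathcal I}\varepsilon S$. Since $\mathbb EF'=0$, both parts of (9) follow.

*Proof of (10).* For $l=j_t$ we have $\mathbb E\langle x_l,\theta^l_t\rangle^2=\mathbb E\|\theta_t^l\|_H^2$. Hence
$$(\mathbb Ep_t^2)^{1/2}\le(\mathbb E\|\theta_t\|_H^2)^{1/2}+2(\mathbb E\nu_l^2)^{1/2}.$$
Square, multiply by $\eta$ and sum over $t$, using that each $l$ occurs at most $K$ times. ∎

### B.2 Step II: Risk Approximation, Proof of Lemma 4.1

Write $v=v(\tau)$ and $\zeta=\tau v$. In both cases of the lemma, $v\to0$ and $\zeta\to0$.

**Kernel Bounds.** Splitting the spectrum at $1/\tau$ gives
$$L\le\#\{i:\tau\lambda_i>1\}+\Big(\sum_{\tau\lambda_i\le1}\tau^2\lambda_i^2\Big)^{1/2}\le C(1+d_2(\tau)).$$
The $k$-th most recent visit to a sample before time $n$ has lag $n-1-t\ge(k-2)N$. As $\kappa_r$ is nonincreasing, for all $n$, $\mathcal I$ and permutations,

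$$\gamma_{\mathcal I}\le2\eta+L/N\le Cv,\qquad\varepsilon\le\zeta,\qquad\varepsilon L\le C\zeta.\tag{11}$$

These bounds are deterministic, so we may average (9) and (10) over the conditioning.

**Bias Term.** Take $\theta_t=\Phi_tw^*$ and $u_t=Q^tw^*$, with $J$ containing all indices. By (6), $S\le\|w^*\|^2$. Equations (8), (9) and (11) give

$$\mathbb E\|\theta_n-u_n\|_H^2\le Cv\qquad(n\le T).\tag{12}$$

For $\eta\le1/2$ we have $\frac12\|u_T\|_H^2\ge\mathcal B(2\tau)$. With (12), this proves the claim for bounded $\tau$. From now on $\tau\to\infty$.

We improve (12) at $n=T$ by splitting the sum (8) at $t_0=\lceil T/\sqrt\tau\rceil\le T/2$.

- Let $\mathcal I=\{t<t_0\}$. Each sample occurs at most $K/\sqrt\tau+2$ times in $\mathcal I$, and each of the weights $\kappa_{T-1-t}$ is at most $2L/T$. Thus $\gamma_{\mathcal I}\le2L/(N\sqrt\tau)+4\eta L/\tau$, which is $o(v)$ by (2).
- Let $\mathcal I=\{t_0\le t<T\}$. By (10) and (12), $S_{\mathcal I}\le4\|e^{-\sqrt\tau H}w^*\|^2+C\zeta=o(1)$.

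In both cases (9) gives $\mathbb E\|F_{\mathcal I}\|^2=o(v)$. Hence $\mathbb E\|\theta_T-u_T\|_H^2=o(v)$.

For the cross term, use the second part of (9) and $\|u_T\|_H^2\le2\mathcal B(\tau)=o(1/\tau)$:
$$|\mathbb E\langle u_T,H(\theta_T-u_T)\rangle|\le o(\tau^{-1/2})\cdot C\sqrt{v\zeta}=o(v).$$

Finally, the elementary inequality $0\le e^{-z}-(1-z/n)^n\le z^2e^{-z}/n\le1/n$ holds for $0\le z\le n$. It shows that $|\frac12\|u_T\|_H^2-\mathcal B(\tau)|\le C/T=o(\eta)$. So the first term of (5) equals $\mathcal B(\tau)+o(v)$.

**Variance Term: Error Bound.** Take $\theta=m_l$, with $J$ containing all indices except $l$. Call the resulting unconditional energy $S_l$, and put $\bar S=\sum_lS_l<\infty$. The comparison process is
$$u_l(n)=\sum_{t<n:\,j_t=l}\eta Q^{n-1-t}x_l.$$

For a fixed $i$, consider the $N$ numbers $\sum_{t<n:j_t=l}\eta\lambda_iq_i^{n-1-t}$. Their sum is at most $1-q_i^T\le\min(1,\tau\lambda_i)$. By the argument for (11), each is at most $2\eta\lambda_i+(1-q_i^T)/N$. Summing their squares over $l$ and $i$ gives

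$$\sum_l\mathbb E\|u_l(n)\|_H^2\le Cv\qquad(n\le T).\tag{13}$$

In (8), consider first the steps with $j_t=l$. We have $\|m_l(t)\|\le\varepsilon$ and $\mathbb E\|H^{1/2}Q^rZ_t\|_{\rm HS}^2\le\|HQ^r\|_{\rm HS}^2$. Given the permutations, these steps contribute a vector whose root mean square $H$-norm is at most $\varepsilon\sum_{t<n:j_t=l}\kappa_{n-1-t}$. The squares of these bounds sum over $l$ to at most $C\varepsilon^2vL\le Cv\zeta$.

The other steps are covered by (9). Altogether,

$$\sum_l\mathbb E\|m_l(n)-u_l(n)\|_H^2\le Cv(\bar S+\zeta)\qquad(n\le T).\tag{14}$$

Insert (13) and (14) into (10):
$$\bar S\le C\zeta(1+\bar S+\zeta)+8\varepsilon^2\bar S.$$
Since $\varepsilon\le\zeta\to0$, we get $\bar S\le C\zeta$. So (14) is $o(v)$. By (13) and Cauchy–Schwarz,
$$\sum_l\mathbb E\|m_l(T)\|_H^2=\sum_l\mathbb E\|u_l(T)\|_H^2+o(v).$$

**Variance Term: Leading Part.** Two different steps use the same sample with probability $1/N$ if they lie in different epochs, and never otherwise. Put $s_i=-T\log q_i$. The weights $\eta\lambda_iq_i^{T-1-t}$ in epoch $k$ sum to $e^{-(K-k)s_i/K}(1-e^{-s_i/K})$. Summing geometric series gives

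$$\sum_l\mathbb E\|u_l(T)\|_H^2=\sum_i\frac{\eta\lambda_i(1-q_i^{2T})}{2-\eta\lambda_i}+\frac1N\sum_i\Big[(1-e^{-s_i})^2-(1-e^{-2s_i})\tanh\frac{s_i}{2K}\Big].$$

The first sum is $\frac12\eta\operatorname{tr}H+o(\eta)$, by dominated convergence.

Let $\psi(s)=(1-e^{-s})^2(1-\tanh\frac s{2K})$. The bracket equals
$$\psi(s_i)-2e^{-s_i}(1-e^{-s_i})\tanh\frac{s_i}{2K}.$$
For $\eta\le\frac12$ we have $\tau\lambda_i\le s_i\le(1+\eta)\tau\lambda_i$. So the subtracted terms contribute at most $2\eta\operatorname{tr}(He^{-\tau H})=o(\eta)$.

Differentiation gives $|s\psi'(s)|\le C\min(1,s)^2$, uniformly in $K$. Replacing $s_i$ by $\tau\lambda_i$ therefore costs $O(\eta\, d_2(\tau)/N)=o(v)$.

Hence the second term of (5) is $V_{K,N}(\tau)+o(v)$. Since $V_{K,N}\asymp v$, the lemma follows. ∎

### B.3 Step III: The Statistical Floor, Proof of Lemma 4.2

**Reduction to the Mean Dynamics.** Induction on $n$ gives $\sum_lm_l(n)x_l^\top=I-\Phi_n$. Take the $i$-th diagonal entry and apply Cauchy–Schwarz:
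$$(1-\mathbb E\langle e_i,\Phi_Te_i\rangle)^2\le N\lambda_i\sum_l\mathbb E\langle e_i,m_l(T)\rangle^2 .$$
By (5), it suffices to prove for each eigenpair $(\lambda,e)$ that

$$1-\mathbb E\langle e,\Phi_Te\rangle\ge(1-\sqrt{6s/N})\,(1-\exp(-s\lambda)).\tag{15}$$

**Reduction to Fewer Epochs.** Given the inputs, let $\bar A$ be the average of the one-epoch product over all permutations. It is a contraction. It is self-adjoint, because reversing a permutation transposes the product. The conditional mean of $\Phi_{kN}$ is $\bar A^k$, and $\bar A^K\preceq\bar A^k$ for even $k\le K$.

Let $k$ be the smaller of $K$ and the least even integer that is at least $s/(\eta N)$. Put $n=kN$. Then $\eta n\ge s$ and $\eta k\le3$, and the left side of (15) is at least
$$f:=1-\mathbb E\langle e,\Phi_ne\rangle.$$

**A Self-Bounding Inequality.** Take $\theta_t=\Phi_te$ for $t\le n$. By (6),
$$S:=\sum_{t<n}\eta\,\mathbb Ep_t^2\le1-\mathbb E\|\theta_n\|^2\le1-(1-f)^2\le2f.$$

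Lemma B.1 bounds $\|\Delta_t^{j_t}\|$ using only visits in earlier epochs. The index $j_t$ is uniform and independent of those epochs and of the inputs. Therefore
$$\mathbb E\|\Delta_t^{j_t}\|^2\le\eta kS/N\le6f/N.$$

Also $\mathbb E[Z_t\theta_t^{j_t}]=0$ and $\mathbb E\|Z_te\|^2\le\lambda$. With $g=1-(1-\eta\lambda)^n\ge1-\exp(-s\lambda)$, equation (8) gives
$$|f-g|\le\sum_{t<n}\eta(1-\eta\lambda)^{n-1-t}\sqrt{6\lambda f/N}=g\sqrt{\frac{6f}{\lambda N}}.$$

If $f\ge1-\exp(-s\lambda)$, then (15) is immediate. Otherwise $f\le s\lambda$, so $f\ge(1-\sqrt{6s/N})\,g$, and (15) follows again. ∎

### B.4 Step III: The SGD Noise Floor, Proof of Lemma 4.3

**Forgetting within One Epoch.** Define the positive linear map $\mathcal T(W)=\mathbb E[(I-\eta xx^\top)W(I-\eta xx^\top)]$, and let $\Sigma_t=\mathcal T^t(H)$. Since $\eta H\preceq I-\mathcal T(I)$, telescoping gives $C_n:=\eta\sum_{t<n}\Sigma_t\preceq I$.

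Next, $(\Sigma_{t+1})_{ii}\le(\Sigma_t)_{ii}+\eta^2\,\mathbb E[\langle x,\Sigma_tx\rangle\langle x,e_i\rangle^2]$. Summing over $t$ and using $C_t\preceq I$ yields $(\Sigma_t)_{ii}\le2\lambda_i$. Thus $(C_n)_{ii}\le\min(1,2\eta n\lambda_i)$. Since $\operatorname{tr}\Sigma_t$ is nonincreasing,

$$\eta n\operatorname{tr}\Sigma_n\le\operatorname{tr}C_n\le4d_1(N)\qquad(n\le N).\tag{16}$$

**Moving One Sample in the Last Epoch.** Fix $l$ and let $m^\circ=m_l((K-1)N)$. By (7) and symmetry, $\mathbb E\|m^\circ\|^2\le\eta K$.

Generate the last permutation by ordering the other samples uniformly and then inserting $l$ with $r$ samples after it. Here $r$ is independent and uniform on $\{0,\dots,N-1\}$. Let $\Psi_r$ and $\Psi'_r$ be the products of the factors after and before $l$ in this epoch. Then
$$m_l(T)=\Psi_r\Psi_r'm^\circ+\eta(1-h_r)\Psi_rx_l,\qquad h_r=\langle x_l,\Psi'_rm^\circ\rangle.$$

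The product $\Psi_r\Psi'_r$ does not depend on $r$. Put $g_r=\mathbb E[\langle x_l,e_1\rangle\langle m_l(T),e_1\rangle\mid r]$. For a number $\bar g$ that does not depend on $r$,

$$|g_r-\bar g-\eta\lambda_1q_1^r|\le\eta\,\mathbb E|h_r|,\qquad\sum_{l'}\mathbb E\|m_{l'}(T)\|_H^2\ge\sum_{r=0}^{N-1}g_r^2 .\tag{17}$$

The second inequality uses symmetry in $l$ and Cauchy–Schwarz.

Let $r\le N/2-1$. Then $\Psi_r'^\top$ is a product of $n\ge N/2$ i.i.d. factors independent of $x_l$. By (16),
$$(\mathbb E|h_r|)^2\le\eta K\operatorname{tr}\Sigma_n\le8Kd_1(N)/N\le(\lambda_1/32)^2.$$

Let $R=\lceil1/(\eta\lambda_1)\rceil\le2/(\eta\lambda_1)\le N/4$. Taking differences removes $\bar g$:
$$\sum_{r<R}(g_r-g_{r+R})\ge(1-q_1^R)^2-\frac{2R\eta\lambda_1}{32}\ge(1-e^{-1})^2-\frac18\ge\frac14.$$
Thus $\sum_{r<2R}g_r^2\ge1/(32R)\ge\eta\lambda_1/64$. Equations (5) and (17) finish the proof. ∎

### B.5 Step IV: Proof of Theorem 4.1

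It suffices to prove each inequality for large $N$ along an arbitrary sequence $K=K(N)$. We may pass to subsequences when distinguishing cases. Write $V=V_{K,N}$.

**Two Reference Times.** The function $v$ is increasing. It satisfies $1/N\le v(\tau)\le(1+2\tau)/N$, and $v(u\tau)\le u^2v(\tau)$ for $u\ge1$.

For fixed $c>0$, the solution of $\tau v(\tau)=c$ tends to infinity. At that solution, $\mathcal B(\tau)/v(\tau)=\tau\mathcal B(\tau)/c\to0$ by (2). Letting $c=c_N\to0$ slowly enough, we obtain $\tau_1$ with
$$\tau_1\to\infty,\qquad\tau_1v(\tau_1)=c_N\to0,\qquad\mathcal B(\tau_1)=o(V(\tau_1)).$$
In particular $\tau_1=o(N)$.

Put $\tau_2=c_N^{-1/6}\tau_1$, so that $\tau_2v(\tau_2)\to0$. Lemma 4.1 then applies to every training time $\tau\le\tau_2$ that tends to infinity. The corresponding learning rates tend to $0$, so they are admissible.

**Upper Bound.** Let $\tau^*$ attain $M_{1+\delta}$. Since $M_{1+\delta}\to0$ and $\mathcal B$ is positive and decreasing, $\tau^*\to\infty$.

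If $\tau^*\le\tau_2$, apply Lemma 4.1 at $\tau^*$. Otherwise (4) gives $V(\tau_1)\le(1+\tau_1/\tau_2)V(\tau^*)$. Lemma 4.1 at $\tau_1$ then yields
$$\bar{\mathcal R}^*\le(1+o(1))V(\tau^*)\le M_{1+\delta}.$$

**Lower Bound.** Let $\eta$ be optimal, with training time $\tau$. Since $\bar{\mathcal R}^*\to0$, Lemma 4.1 forces $\tau\to\infty$. If $\tau\le\tau_2$, the same lemma gives the claim.

Suppose $\tau>\tau_2$. Lemma 4.2 with $s=\tau_1$ gives

$$\bar{\mathcal R}^*\ge(1-o(1))\frac{\sigma^2d_2(\tau_1)}{2N}\ge\frac cN.\tag{18}$$

It is enough to show that $\eta_1:=\tau_1/(KN)=o(\bar{\mathcal R}^*)$. Indeed, (4) and (18) then give $V(\tau_1)\le(1+o(1))\bar{\mathcal R}^*$, so for large $N$
$$M_{1-\delta}\le\mathcal B(\tau_1)+(1-\delta)V(\tau_1)\le\bar{\mathcal R}^*.$$

*Under (iii).* Here $\eta_1\le\tau_1/N^2=o(1/N)$, and (18) applies.

*Under (ii).* We have $\bar{\mathcal R}^*\ge c\eta$. This follows from Lemma 4.3 if $\eta\ge8/(\lambda_1N)$, and from (18) otherwise. Moreover $\eta_1/\eta\le\tau_1/\tau_2\to0$.

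*Under (i), when (ii) fails.* Put $\phi(u)=d_1(u)/u$. Comparing derivatives shows that $1-e^{-s}-se^{-s}\ge\frac12(1-e^{-s})^2$. Hence, for $u\ge1$,
$$-\frac{u\phi'(u)}{\phi(u)}\ge\frac{d_2(u)}{2d_1(u)}\ge\frac1{2A}.$$
Using (18) and $K>c_0/\phi(N)$, we get
$$\frac{\eta_1}{\bar{\mathcal R}^*}\le\frac{C\tau_1}{Kd_2(\tau_1)}\le C\,\frac{\phi(N)}{\phi(\tau_1)}\le C\Big(\frac{\tau_1}N\Big)^{1/(2A)}\longrightarrow0.\qquad∎$$

### B.6 Proof of Theorem 4.2

By (4), for all $K$ and $N$,

$$M_{1-\delta}(K,N)\ge\mathcal P\big(KN/(1-\delta)\big).\tag{19}$$

Fix $K$. By (2), condition (ii) holds for large $N$. The minimizer in $\mathcal P(n)$ tends to infinity with $n$, and $d_2(\tau)=o(\tau)$. So (4) also gives $M_{1+\delta}(K,N)\le\mathcal P(KN/(1+2\delta))$ for large $N$. Theorem 4.1 yields

$$\mathcal P^{-1}(\bar{\mathcal R}^*(K,N))=(1+o(1))KN\qquad\text{for each fixed }K.\tag{20}$$

Now let $K$ be arbitrary and put $N'=NE(K,N)$. Each $\bar{\mathcal R}^*(1,n)$ is positive: the bias is positive at $\eta=0$, and the last label noise contributes when $\eta>0$. Also $\bar{\mathcal R}^*(K,N)\to0$ uniformly in $K$. So $N'\to\infty$ uniformly. By definition,
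$$\bar{\mathcal R}^*(1,N')\le\bar{\mathcal R}^*(K,N)<\bar{\mathcal R}^*(1,N'-1).$$
Apply $\mathcal P^{-1}$ and use (20) with $K=1$. This proves (3).

Part (a) follows from (3) and (20) by a diagonal argument. Part (c) follows from (3), (19) and Theorem 4.1(b).

For part (b), recall from B.5 that the optimal training time tends to infinity along every sequence $K(N)$; that step used none of (i)–(iii). Lemma 4.2 with $s=1$ gives $\bar{\mathcal R}^*(K,N)\ge c/N$ uniformly in $K$. On the other hand, take $\tau=u\sqrt n$ in the definition of $\mathcal P$, use (2), and let $u\to0$. This shows $\mathcal P(n)=o(n^{-1/2})$. Hence $\mathcal P^{-1}(c/N)=o(N^2)$, and (3) gives the claim. ∎

### B.7 Proof of Theorem 4.3

Let $g(z)=1+z-\tanh z$. Then $g\ge1$, $g$ is increasing, and $g(z)/z$ is decreasing. As $\tau\to\infty$, uniformly in $K$ and $N$,
$$V_{K,N}(\tau)=(1+o(1))\frac{\sigma^2}{2N}\sum_ig\Big(\frac{\tau\lambda_i}{2K}\Big),\qquad\mathcal B(\tau)\asymp e^{-2\lambda_*\tau}.$$

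Put $\tau^\circ=\log N/(2\lambda_*)$ and $W=\frac{\sigma^2}{2N}\sum_ig(z_i)$, so that $c/N\le W\le C\log N/N$. Fix $\delta\in(0,1)$.

- At $\tau=(1+\delta)\tau^\circ$, we have $\mathcal B=o(W)$ and $V_{K,N}\le(1+\delta+o(1))W$.
- For $\tau\le(1-\delta)\tau^\circ$, we have $\mathcal B\ge cN^{-1+\delta}\gg W$.
- For $\tau\ge(1-\delta)\tau^\circ$, we have $V_{K,N}\ge(1-\delta-o(1))W$.

Thus $M_1\sim W$, and Theorem 4.1 gives the risk formula.

The same three cases show that $\mathcal P(n)\sim\frac{\sigma^2\operatorname{tr}(H)\log n}{8\lambda_*n}$. For $n=\mathcal P^{-1}(\bar{\mathcal R}^*)$, the bounds on $W$ force $\log n\sim\log N$. By (3),
$$E(K,N)\sim\frac{\operatorname{tr}(H)\log N}{4\lambda_*\sum_ig(z_i)}.$$
This is the stated formula, because $\sum_iz_i=\operatorname{tr}(H)\log N/(4\lambda_*K)$. ∎

### B.8 Proof of Theorem 4.4

Comparing sums with integrals gives
$$\mathcal B(\tau)\sim B_0\tau^{-\chi},\qquad d_1(\tau)\sim\Gamma(1-1/a)(c_\lambda\tau)^{1/a}.$$
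Hence $d_2(\tau)=2d_1(\tau)-d_1(2\tau)\sim D_0\tau^{1/a}$, and Assumption 4.1 holds.

Moreover $\sum_i\tanh\frac{\tau\lambda_i}{2K}\le C(\tau/K)^{1/a}$. As $\tau\to\infty$, this is $o(\tau/K+\tau^{1/a})$ uniformly in $K$; consider bounded and unbounded $\tau/K$ separately. Therefore
$$V_{K,N}(\tau)\sim\frac{\sigma^2\tau\operatorname{tr}H}{4KN}+\frac{\sigma^2D_0\tau^{1/a}}{2N}.$$

The minimizers of both the exact and the asymptotic objective tend to infinity uniformly in $K$. So these equivalents may be used inside the minimum. Substituting $\tau=u\tau_N$ gives $M_1\sim B_0\tau_N^{-\chi}\Upsilon(K/K_N)$.

In the same way, as $n\to\infty$,
$$\mathcal P(n)\sim B_0\tau_N^{-\chi}\min_{u>0}\Big\{u^{-\chi}+\frac{uNK_N}n\Big\}=B_0\tau_N^{-\chi}(1+\chi)\Big(\frac{\chi n}{NK_N}\Big)^{-\chi/(1+\chi)},$$
where the right side does not actually depend on $N$. Theorem 4.1 and (3) now give both formulas. ∎

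## Appendix C: Proof of Theorem 5.1

### C.1 Step I: The Construction

The input consists of independent blocks $k=1,2,\dots$. Block $k$ lies in $\mathbb R\oplus\mathbb R^{n_k}$ and has two independent parts:

- a *feature*, uniform on $\{\pm\alpha_k\}$;
- an *identifier*, equal to $\beta_k$ times a uniformly chosen signed coordinate vector of $\mathbb R^{n_k}$.

The target is $2^{-k}$ on feature $k$ and zero on all identifiers. The noise is standard Gaussian. We take $\alpha_1=\beta_1=\frac12$, $n_1=1$, and $0<\alpha_k,\beta_k\le2^{-k}$. Then $\|x\|\le1$, $\|w^*\|\le1$, $H$ is diagonal, and $\lambda_1=\frac14$.

Suppose the blocks before $k$ are fixed. Let $d$ be their total dimension, and let $\mu>0$ be the least eigenvalue of their covariance. Choose $\beta=\beta_k$ small enough to meet the constraints from earlier stages, described at the end of C.3. Put $\Lambda=8\cdot4^k(d+5)$. Then choose a sufficiently large even $N=N_k$, and set
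$$\alpha_k^2=\Lambda/N,\qquad n_k=N^6,\qquad K=\lceil\log^2N\rceil.$$
In this appendix, constants may depend on $\beta$ and on the earlier blocks, but not on $N$.

### C.2 Step II: Fast Convergence to the Interpolator

Temporarily set all later blocks to zero, and take $\eta=1$. Write the design matrix as $X=[X_0\ X_1]$, where $X_1$ is block $k$. Let $X'$ consist of $X_0$ and feature $k$, and let $H'$ be the corresponding population covariance.

Let $\mathcal G$ be the event that the $N$ identifiers of block $k$ use distinct coordinates and that $X'^\top X'\succeq NH'/2$. The second condition is unaffected by rescaling feature $k$. A union bound and Hoeffding's inequality therefore give $\Pr(\mathcal G^c)=O(N^{-4})$.

Fix inputs in $\mathcal G$. Then $\beta^2I\preceq X_1X_1^\top\preceq(\Lambda+1)I$. Let $\Pi$ be the projection onto the column space of $X_0$. We have $XX^\top\succeq\frac{\mu N}2\Pi+\beta^2(I-\Pi)$. So for $\theta$ in the row space of $X$,

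$$\|\theta\|^2\le\frac{2\|X\theta\|^2}{\mu N}+\frac{\|z\|^2}{\beta^2},\qquad z:=(I-\Pi)X\theta.\tag{21}$$

Run one noiseless epoch from $\theta_0=\theta$, and let $p=(p_0,\dots,p_{N-1})$. Expectations below are over the permutation. We bound both terms of (21) by a multiple of $\mathbb E\|p\|^2$. For the first term, $\mathbb Ep_0^2=\|X\theta\|^2/N$.

For the second term, let $U$ be the set of the last $N/2$ samples in the epoch. A subscript $U$ restricts to those rows. Let $\delta_U$ be the distance from $z_U$ to the column space of $(X_0)_U$.

**Upper Bound on $\delta_U$.** Let $t<N/2$. Then $X\theta_t=X\theta-XX^\top\tilde p$ for a vector $\tilde p$ with $\|\tilde p\|\le\|p\|$. Modulo the column space of $X_0$, this equals $z-X_1X_1^\top\tilde p$. Hence
$$\delta_U\le\|(X\theta_t)_U\|+(\Lambda+1)\|p\|.$$
Given the past, $j_t$ is uniform on the unvisited samples, which include $U$. Thus $\mathbb E\|(X\theta_t)_U\|^2\le N\,\mathbb Ep_t^2$. Averaging over $t<N/2$ gives
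$$\mathbb E\delta_U^2\le\big(4+2(\Lambda+1)^2\big)\,\mathbb E\|p\|^2.$$

**Lower Bound on $\delta_U$.** For any vectors $v_l$, the variance formula for sampling without replacement gives
$$\mathbb E\Big\|\sum_{l\in U}v_l-\frac12\sum_lv_l\Big\|^2\le\sum_l\|v_l\|^2.$$
Let $h_l$ be the rows of $X_0$. Take $v_l=h_lh_l^\top$, with the Hilbert–Schmidt norm. By Chebyshev's inequality, $(X_0)_U^\top(X_0)_U\succeq\frac{\mu N}8I$ with probability $1-O(1/N)$. On this event,
$$\delta_U^2\ge\|z_U\|^2-\frac8{\mu N}\Big\|\sum_{l\in U}z_lh_l\Big\|^2 .$$
Now take $v_l=z_lh_l$, whose total sum is $X_0^\top z=0$. We obtain $\mathbb E\delta_U^2\ge(\frac12-O(1/N))\|z\|^2$.

Together with (21), these bounds give $\mathbb E\|p\|^2\ge c\|\theta\|^2$ for large $N$. By (6), $\mathbb E\|\theta_N\|^2\le(1-c)\|\theta\|^2$.

Let $\hat w=X^\top(XX^\top)^{-1}y$ be the minimum-norm interpolator. The difference $w_t-\hat w$ lies in the row space and follows the noiseless recursion. Averaging also over the label noise, $\mathbb E\|\hat w\|^2\le2N/\beta^2$. Therefore

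$$\mathbb E\|w_T-\hat w\|^2\le(1-c)^K\cdot2N/\beta^2=o(1/N).\tag{22}$$

### C.3 Step III: The Multi-Epoch Risk

On $\mathcal G$ we have $XX^\top=X'X'^\top+\beta^2I$. So the first $d+1$ coordinates of $\hat w$ form the ridge estimator
$$\hat w'=(X'^\top X'+\beta^2I)^{-1}X'^\top y.$$
Let $w'$ be the corresponding part of $w^*$. Then
$$\frac12\mathbb E\|\hat w'-w'\|_{H'}^2\le\frac1N\mathbb E\|X'(\hat w'-w')\|^2\le\frac{d+1+\beta^2\|w'\|^2/4}N\le\frac{d+2}N.$$

The identifiers of block $k$ add at most $\frac{\beta^2}{2n_k}\mathbb E\|\hat w\|^2\le N^{-5}$. By (5) and (7), the event $\mathcal G^c$ adds at most $(1+KN)\Pr(\mathcal G^c)=o(1/N)$. With (22), the risk of the truncated problem is at most $(d+3)/N$ for large $N$.

Now restore the later blocks, and let $\delta^2=\sum_{k'>k}(\alpha_{k'}^2+\beta_{k'}^2)$. Every input and every label changes by at most $\delta$. Induction over the $T$ steps shows that $w_T$ changes by at most $C(K,N)\,\delta\,(1+\sum_l|\xi_l|)$. So the expected risk changes by at most $C'(K,N)\,\delta$, whatever the later dimensions are.

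We require all later $\alpha_{k'}$ and $\beta_{k'}$ to be small enough, with geometric decay, that this change is at most $1/N$. Each stage inherits finitely many such constraints. It meets them by taking $\beta_{k'}$ small and $N_{k'}$ large. In the final problem,

$$\bar{\mathcal R}^*(K,N)\le(d+4)/N.\tag{23}$$

### C.4 Step IV: The One-Pass Risk

Consider one pass over $n\le N^2/\log N$ samples of the final problem, with any $\eta\le1$.

Suppose first that $\eta n\alpha_k^2\le\frac12$. The mean error is $-Q^nw^*$, and $(1-\eta\alpha_k^2)^n\ge\frac12$. Jensen's inequality on feature $k$ gives
$$\bar{\mathcal R}(1,n;\eta)\ge\frac{\alpha_k^24^{-k}}8=\frac{d+5}N.$$

Otherwise $\eta n>N/(2\Lambda)$. For one pass, (17) holds with $m^\circ=0$, so $g_r=\eta\lambda_1q_1^r$. For large $N$,
$$\bar{\mathcal R}(1,n;\eta)\ge\frac12\sum_{r<n}(\eta\lambda_1q_1^r)^2\ge\frac\eta{32}\ge\frac{\log N}{64\Lambda N}\ge\frac{d+5}N.$$

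How large $N$ must be here does not depend on the later blocks. In both cases the one-pass risk exceeds the bound (23). Hence $E(\lceil\log^2N_k\rceil,N_k)>N_k/\log N_k$ for every $k\ge2$. ∎
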